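\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}

\title{Real poles are near-optimal for step-size-independent approximation
of every real contractive matrix exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare real and complex poles in the shared-pole rational approximation of
$\exp(-tA)$ over a time interval. Let $A\neq0$ be any real matrix, possibly far
from normal, whose exponential is contractive in a norm invariant under complex
conjugation. We measure errors uniformly over the interval and over all
rescalings $hA$, $h>0$. Let $E_n$ be the least error attainable with $n$ complex
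poles tailored to $A$ and to the norm. We construct a single family of
approximants, independent of both, that has at most
$(1+C/\sqrt{1+\log\tau})\,n$ negative poles and error at most $Cn^5E_n$. Here
$\tau$ is the ratio of the interval's endpoints and $C$ is an absolute constant.
Doubling the number of poles gives the error bound $C(n^5E_n)^2$. As an
application, we show that the number of poles needed to propagate all reversible
Markov chains on $N$ states with total variation error $e^{-\ell}$ has exact
order $(1+\log\tau)(\sqrt{N\ell}+\ell)$, provided that
$\ell\ge C\log(N+\log\tau)$. All results concern exact arithmetic.
\end{abstract}

\section{Introduction}

When the solution $\exp(-tA)b$ of a stiff linear system is required at many times
$t\in T=[t_{\min},t_{\max}]\subset(0,\infty)$, it pays to use rational
approximants
\begin{equation}\label{eq:family}
 r_t(z)=\frac{P_t(z)}{Q(z)}\approx e^{-tz},\qquad \deg P_t<n,\quad \deg Q\le n,
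\end{equation}
whose denominator does not depend on $t$. The same $n$ shifted linear solves then
serve the whole interval. Complex poles can be optimized
numerically~\cite{rkfit}, but negative poles lead to cheaper solves. G\"uttel and
Shao~\cite{GS1,GS2} have proposed concentrated and Zolotarev-type negative poles
for symmetric positive semidefinite $A$, and their experiments suggest that the
saving outweighs the larger degree. This raises a basic question: how much can be
lost by insisting on real poles? The question matters most when $A$ is
nonsymmetric or the relevant norm is not Euclidean, as in chemical kinetics and
network analysis. The error is then no longer governed by a scalar problem on the
half-line.

Let $\|\cdot\|$ be a norm on $\C^N$ with $\|\bar x\|=\|x\|$, and use the same
notation for the induced matrix norm. We call $A\in\R^{N\times N}$
\emph{admissible} if $A\ne0$ and $\|e^{-tA}\|\le1$ for $t\ge0$. The error of a
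family $r=(r_t)$ and the best error of degree $n$ are
\begin{equation}\label{eq:error}
 \cE_T(r;A)=\sup_{t\in T}\,\sup_{h>0}\big\|r_t(hA)-e^{-thA}\big\|,
 \qquad E_{n,T}(A)=\inf_r\cE_T(r;A).
\end{equation}
The infimum is over all families \eqref{eq:family} with complex coefficients for
which every $Q(hA)$ is invertible. The supremum over $h$ expresses that the
accuracy must not depend on the step size, or equivalently on the size of $A$.
For symmetric $A$ and the $2$-norm, $\cE_T$ is exactly the time-uniform error of
\cite{GS2}. We write
\[
 \tau=t_{\max}/t_{\min},\qquad \Lambda=\log\tau,
\]
and $C$ denotes an absolute constant whose value may change from line to line.

Earlier comparisons concern scalar problems. At a single time on the half-line,
negative poles give the rate $(1+\sqrt2)^{-n}$ \cite{andersson,borwein} and
complex poles give $9.289\ldots^{-n}$ \cite{GR}. On a fixed sector, Xue and Zhang
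have recently analyzed a repeated real pole \cite{XZ1} and the distribution of
optimal complex poles \cite{XZ2}. Druskin, Knizhnerman and Zaslavsky \cite{DKZ}
optimized real poles for all $t\ge0$ and a bounded positive spectral interval. In
general Banach spaces, rates are known for particular approximants over whole
classes of semigroups \cite{BGT,ER,GT}. These results do not say whether complex
poles tailored to a given nonnormal matrix can do much better than real ones.

Our main result, Theorem~\ref{thm:main}, shows that they cannot. For every $n$
and $T$ we give an explicit family $R$ with at most $(1+C/\sqrt{1+\Lambda})\,n$
negative poles such that
\[
 \cE_T(R;A)\le Cn^5\,E_{n,T}(A)
\]
for \emph{all} dimensions, norms and admissible matrices simultaneously. Up to
the factor $Cn^5$ in the error, the price of real poles is thus a bounded factor
in the degree, and this factor tends to one for long time intervals. No condition
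number, numerical range or sector angle enters.

The proof compares both kinds of approximation with a third, namely band-limited
approximation of the function $x\mapsto\exp(-e^xA)$, which we set up in
section~\ref{sec:band}. In section~\ref{sec:direct} we show that about
$\Omega\Lambda/\pi$ real poles resolve the bandwidth $\Omega$ when $\Lambda$ is
large. This construction is a quantitative form of exponential sampling for the
inverse Laplace transform \cite{OSPP,BJ}; see also \cite{ES}. The main new step
is the converse in section~\ref{sec:converse}. A good approximant with arbitrary
poles forces one frequency below $\pi n/\Lambda$ to be weak, and the semigroup
law passes this weakness on to the higher frequencies. The division arguments
used there are in the tradition of Wiener's lemma and Shapiro's comparison
theorem \cite{shapiro}. Section~\ref{sec:main} combines the two directions, and
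section~\ref{sec:markov} derives sharp pole counts for reversible Markov chains.

\section{Band-limited approximation in logarithmic time}\label{sec:band}

Fix an admissible $A$. Its eigenvalues satisfy $\Re\lambda\ge0$, and those on the
imaginary axis are semisimple. At least one is nonzero, since a nonzero nilpotent
matrix has an unbounded exponential. For a scalar function $F$ put
\[
 [F]=\sup_{h>0}\|F(hA)\|.
\]
This seminorm is submultiplicative and invariant under dilations of $z$, and
$[e^{-az}]\le1$ for $a\ge0$.

The \emph{symbol} of a finite complex measure $\mu$ on $\R$ is
$\varphi(\omega)=\int e^{i\omega y}d\mu(y)$, and $\|\varphi\|_W$ denotes the total
variation of $\mu$. If $\mu$ has a density $\kappa$, we write
$\varphi=\widehat\kappa$. We associate with $\varphi$ the Laplace transform
\[
 F_\varphi(z)=\int\exp(-e^yz)\,d\mu(y),\qquad\Re z\ge0,
\]
and abbreviate $[\varphi]=[F_\varphi]$. With $U(x)=\exp(-e^xA)$ we have
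$[\varphi]=\sup_x\|\int U(x+y)\,d\mu(y)\|$. Hence, for symbols $\varphi$ and
$\beta$,
\begin{equation}\label{eq:rules}
 [\varphi]\le\|\varphi\|_W,\qquad[\beta\varphi]\le\|\beta\|_W[\varphi],\qquad
 [\varphi^*]=[\varphi],
\end{equation}
where $\varphi^*(\omega)=\overline{\varphi(-\omega)}$. The last identity uses
that $A$ is real.

We call a function \emph{$\Omega$-band-limited} if its Fourier transform is
supported in a compact subset of $(-\Omega,\Omega)$. The central quantity of this
paper is
\[
 D(\Omega)=\inf_V\,\sup_{x\in\R}\|U(x)-V(x)\|,
\]
where $V$ runs through the bounded continuous $\Omega$-band-limited matrix
functions. Clearly $D$ is nonincreasing and $D\le1$.

We use two classical facts. By Carlson's inequality, every $\varphi\in H^1(\R)$
is a symbol, and
\begin{equation}\label{eq:carlson}
 \|\varphi\|_W^2\le\|\varphi\|_{L^2}\|\varphi'\|_{L^2}.
\end{equation}
By the Favard--Akhiezer--Krein theorem \cite[Ch.~V]{achieser}, for $p\ge1$ and
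$\kappa\in W^{p,1}(\R)$ there is an $\Omega$-band-limited $\kappa_0\in L^1$ with
\begin{equation}\label{eq:jackson}
 \|\kappa-\kappa_0\|_1\le2\,\Omega^{-p}\|\kappa^{(p)}\|_1.
\end{equation}
For $0<a<b$, let $\Pi_{a,b}$ be the even trapezoidal function that equals $1$ on
$[-a,a]$ and vanishes outside $[-b,b]$. Then \eqref{eq:carlson} gives
$\|\Pi_{a,b}\|_W\le\sqrt2\,(b/(b-a))^{1/4}$.

\begin{lemma}\label{lem:basic}
Let $\varphi$ and $\zeta$ be symbols and let $\kappa\in L^1(\R)$.
\begin{enumerate}
\item[(a)] If $\zeta=1$ on $[-\Omega,\Omega]$, then
$[\varphi]\le\|\varphi\|_WD(\Omega)+2\|\zeta\varphi\|_W$. If $\varphi=0$ on
$[-\Omega,\Omega]$, then $[\varphi]\le\|\varphi\|_WD(\Omega)$.
\item[(b)] If $\varphi=1$ outside a compact subset of $(-\Omega,\Omega)$, then
$D(\Omega)\le[\varphi]$.
\item[(c)] If $\|\kappa-\kappa_0\|_1\le1/2$ for an $\Omega$-band-limited
$\kappa_0\in L^1$, then $D(\Omega)\le2[1+\widehat\kappa]$.
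\end{enumerate}
\end{lemma}
\begin{proof}
For (a), write $U=(U-V)+V$ with a nearly optimal $V$ and use $D\le1$. The
integral $\int V(x+y)\,d\mu(y)$ depends only on the values of $\varphi$ on
$[-\Omega,\Omega]$. For (b), take $V=U-\int U(\cdot+y)\,d\mu(y)$. For (c), a
Neumann series shows that $\beta=(1+\widehat\kappa-\widehat\kappa_0)^{-1}$ is a
symbol with $\|\beta\|_W\le2$. Now apply (b) to $\beta\,(1+\widehat\kappa)$.
\end{proof}

Next we express the semigroup law in terms of symbols. Let
\[
 \gamma(\omega)=\frac1{\Gamma(-i\omega)},\qquad
 w(\omega)=(1+|\omega|)^{1/2}e^{\pi|\omega|/2}.
\]
Recall that $|\Gamma(1+i\omega)|^2=\pi\omega/\sinh\pi\omega$ and
$|(\Gamma'/\Gamma)(1+i\omega)|\le C\log(2+|\omega|)$. Consequently
\begin{equation}\label{eq:gamma}
 |\gamma|\le Cw,\qquad|\gamma'|\le Cw\log(2+|\omega|),\qquad
 |\gamma|\ge w/C\ \text{ for }|\omega|\ge1.
\end{equation}

\begin{lemma}\label{lem:product}
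For compactly supported Lipschitz functions $\psi_1$ and $\psi_2$,
\begin{equation}\label{eq:product}
 [\gamma\cdot(\psi_1*\psi_2)]\le2\pi\,[\gamma\psi_1]\,[\gamma\psi_2].
\end{equation}
Moreover,
\begin{equation}\label{eq:floor}
 D(\Omega)\ge C^{-1}e^{-2\Omega}\qquad\text{for }\Omega\ge1.
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi$ be Lipschitz with compact support, and write
$\gamma\psi=\widehat\kappa$. For $a,z>0$, Fourier inversion and Fubini's theorem
give
\[
 \int e^{ay}\exp(-e^yz)\,\kappa(y)\,dy=\frac1{2\pi}\int\psi(\omega)\,
 \frac{\Gamma(a-i\omega)}{\Gamma(-i\omega)}\,z^{i\omega-a}\,d\omega .
\]
As $a\downarrow0$, the quotient tends boundedly to $1$ for $\omega\ne0$. By
dominated convergence and analytic continuation,
\begin{equation}\label{eq:mellin}
 F_{\gamma\psi}(z)=\frac1{2\pi}\int\psi(\omega)z^{i\omega}d\omega,
 \qquad\Re z\ge0,\ z\ne0.
\end{equation}
Thus $F_{\gamma(\psi_1*\psi_2)}=2\pi F_{\gamma\psi_1}F_{\gamma\psi_2}$, also at
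$z=0$ by continuity. This proves \eqref{eq:product}.

Now let $\psi$ be the tent function on $[\Omega,\Omega+2]$ with integral one. As
$A$ is real, some $hA$ has an eigenvalue $e^{-i\theta}$ with $0\le\theta\le\pi/2$.
Evaluating \eqref{eq:mellin} there gives $[\gamma\psi]\ge1/(2\pi)$. On the other
hand, $\|\gamma\psi\|_W\le Ce^{2\Omega}$ by \eqref{eq:carlson} and
\eqref{eq:gamma}. Lemma~\ref{lem:basic}(a) yields \eqref{eq:floor}.
\end{proof}

\section{A geometric pole selection}\label{sec:direct}

Given $\Omega\ge1$ and $T$, set
\[
 \delta=(1+\Lambda)^{-1/2},\qquad\Omega_j=(1+j\delta)\Omega,\qquad
 v=\delta^2\Omega/32,\qquad\Delta=\pi/\Omega_4.
\]
Let $\chi$ be the convolution of $\Pi_{\Omega_2,\Omega_3}$ with the centered
Gaussian density of variance $v$, and define the real function
\[
 \alpha(y)=\frac1{2\pi}\int\chi(\omega)\,
 \frac{\Omega^{i\omega}}{\Gamma(1+i\omega)}\,e^{i\omega y}\,d\omega .
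\]
Our approximants are
\begin{equation}\label{eq:R}
 R^\Omega_t(z)=\Delta\sum_{j\in J}\alpha(j\Delta+\log t)\,\frac{q_j}{z+q_j},
 \qquad q_j=\Omega e^{j\Delta},
\end{equation}
where $J$ is the set of integers $j$ with
\[
 -\log t_{\max}-32/\delta\le j\Delta\le-\log t_{\min}+32/\delta .
\]
The poles are simple, negative and in geometric progression.

\begin{theorem}\label{thm:direct}
The family $R^\Omega$ has at most
$\frac\Omega\pi\big(\Lambda+C\sqrt{1+\Lambda}\big)$ poles. For every admissible
$A$,
\[
 \cE_T(R^\Omega;A)\le C(1+\Lambda)\,D(\Omega).
\]
\end{theorem}
\begin{proof}
The count follows from $|J|\le1+(\Lambda+64/\delta)\Omega_4/\pi$.

\emph{Truncation.} Hankel's formula reads
$\Omega^u/\Gamma(1+u)=\frac1{2\pi i}\int e^{\Omega\zeta}\zeta^{-u-1}d\zeta$, where
we integrate along the unit circle and both sides of $(-\infty,-1]$. It gives
\[
 |\Omega^u/\Gamma(1+u)|\le2e^{\Omega+\pi|\Im u|}\qquad\text{for }|\Re u|\le\Omega .
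\]
The function $\chi$ is entire. For real $\xi$ we have
$|\chi(\xi\pm i\delta\Omega)|\le e^{16\Omega}\chi(\xi)$, and
\[
 \int\chi(\xi)e^{\pi|\xi|}d\xi\le Ce^{\pi\Omega_3+\pi^2v/2}\le Ce^{13\Omega}.
\]
Moving the line of integration in the definition of $\alpha$ to
$\Im\omega=\pm\delta\Omega$, we obtain
$|\alpha(y)|\le Ce^{30\Omega-\delta\Omega|y|}$. The function $q/(z+q)$ has the
symbol $q^{-i\omega}\Gamma(1+i\omega)$, which belongs to a probability measure.
For $j\notin J$ and $t\in T$ we have $|j\Delta+\log t|>32/\delta$. Extending the
sum \eqref{eq:R} to all integers therefore changes its symbol by at most
$C\delta^{-1}e^{-2\Omega}$ in $\|\cdot\|_W$.

\emph{The error symbol.} The symbol of $e^{-tz}$ is $t^{i\omega}$. By Poisson
summation, the symbol of $e^{-tz}$ minus the extended sum is
$t^{i\omega}\varphi(\omega)$, where
\[
 \varphi=1-\chi-\sum_{l\ne0}(t\Omega)^{2il\Omega_4}a_l,\qquad
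 a_l(\omega)=\chi(\xi)\,\frac{\Gamma(1+i\omega)}{\Gamma(1+i\xi)},\qquad
 \xi=\omega+2l\Omega_4 .
\]

\emph{Aliasing.} Let $l\ne0$ and $s=\max(0,|\xi|-\Omega_3)$. Gaussian tail bounds
give $\chi(\xi)\le e^{-s^2/(2v)}$ and $|\chi'(\xi)|\le\delta^{-1}e^{-s^2/(2v)}$.
Furthermore,
\[
 |\omega|-|\xi|\ge2|l|\Omega_4-2|\xi|\ge2\delta\Omega+2(|l|-1)-2s .
\]
Up to a bounded additive term, $\log|\Gamma(1+i\omega)|$ equals
$\frac12\log(1+|\omega|)-\frac\pi2|\omega|$, whose slope in $|\omega|$ lies in
$[-2,-1]$. The quotient in $a_l$ is therefore at most
$Ce^{-2\delta\Omega-2|l|+4s}$ in modulus. Its logarithmic derivative is at most
$C(|l|\Omega+s)$. Using $\Omega e^{-\delta\Omega}\le\delta^{-1}$, we find
\begin{equation}\label{eq:alias}
 |a_l|+|a_l'|\le C\delta^{-1}\exp\Big(-\delta\Omega-|l|+5s-\frac{s^2}{2v}\Big).
\end{equation}
Since $6s-s^2/(2v)\le18v\le\frac9{16}\delta\Omega$, inequality \eqref{eq:carlson}
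gives
\[
 \|a_l\|_W\le C\delta^{-1}\Omega^{1/2}e^{-7\delta\Omega/16}e^{-|l|}
 \le C\delta^{-2}e^{-|l|}.
\]
Also $\|\chi\|_W\le\|\Pi_{\Omega_2,\Omega_3}\|_W\le2/\delta$. Hence
$\|\varphi\|_W\le C\delta^{-2}$.

\emph{Low frequencies.} Let $|\omega|\le\Omega_1$. Then
$|1-\chi(\omega)|\le e^{-16\Omega}$ and
$|\chi'(\omega)|\le\delta^{-1}e^{-16\Omega}$. In \eqref{eq:alias} we now have
$s\ge4\delta\Omega$, so that $5s-s^2/(2v)\le-59s/\delta\le-16\Omega$. Thus
$|\varphi|+|\varphi'|\le C\delta^{-1}e^{-16\Omega}$ on $[-\Omega_1,\Omega_1]$, and
\eqref{eq:carlson} gives
$\|\Pi_{\Omega,\Omega_1}\varphi\|_W\le C\delta^{-2}e^{-2\Omega}$.

By Lemma~\ref{lem:basic}(a), the total error is at most
$C\delta^{-2}(D(\Omega)+e^{-2\Omega})$. The second term is absorbed by
\eqref{eq:floor}.
\end{proof}

\section{Lower bounds for arbitrary poles}\label{sec:converse}

We now bound $D$ by the error of an arbitrary competitor. On long intervals the
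competitor need not even be rational. Define
\[
 S_{n,T}(A)=\inf\,\sup_{t\in T}\,\sup_{h>0}
 \Big\|e^{-thA}-\sum_{i=1}^n\alpha_i(t)X_i(h)\Big\|,
\]
where the infimum is over all functions $\alpha_i\colon T\to\C$ and
$X_i\colon(0,\infty)\to\C^{N\times N}$. Expanding $P_t$ in monomials shows that
$S_{n,T}(A)\le E_{n,T}(A)\le1$.

\begin{theorem}\label{thm:converse}
There is an absolute constant $C_0\ge2\pi$ such that the following holds for all
admissible $A$, all $n\ge1$ and $k\in\{1,2\}$.
\begin{enumerate}
\item[(i)] For every $T$, including a single time point,
$D(C_0n)\le C\big(n\,E_{n,T}(A)\big)^k$.
\item[(ii)] If $1\le\Lambda\le n$, then
$D(k\pi n/\Lambda)\le C\big(n^4S_{n,T}(A)\big)^k$.
\end{enumerate}
\end{theorem}

\subsection{Two smoothing lemmas}

The first lemma averages over dilations of time about the point $1$. This fixes
$e^{-z}$ and smooths all other terms.

\begin{lemma}\label{lem:average}
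For every $B\ge1$ there is a constant $C_B$ with the following property. Let
\[
 \Phi(z)=e^{-z}+\sum_jg_je^{-(1+d_j)z}
 +\sum_{l=0}^{2n}\Big(\frac zn\Big)^l\int_{[0,1/4]}e^{-sz}d\nu_l(s),
\]
where $|g_j|\le1$, $-1<d_j\ne0$, $\sum_j(1+|d_j|^{-1})^2\le Bn^2$, and the total
variations of the measures $\nu_l$ sum to at most $B^n$. Then
$D(C_Bn)\le2[\Phi]$.
\end{lemma}
\begin{proof}
Convolve a fixed smooth probability density supported in $[1/4,3/8]$ with $3n$
uniform densities on $[0,1/(24n)]$. The result $\rho$ is supported in $[1/4,1/2]$
and satisfies
\[
 \|\rho'\|_1+\|\rho''\|_1\le C,\qquad
 \|\rho^{(p)}\|_1\le(48n)^p\quad(0\le p\le3n).
\]
Put $\Phi_1(z)=\int\rho(h)e^{-(1-h)z}\Phi(hz)\,dh$. Then $[\Phi_1]\le[\Phi]$, and
the first term of $\Phi$ contributes $e^{-z}$ to $\Phi_1$.

The term $e^{-(1+d)z}$ contributes $\int\rho(h)e^{-(1+hd)z}dh$. In the variable
$y=\log(1+hd)$ this has the density $\kappa_d=|h'|\,\rho(h)$, where
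$h(y)=(e^y-1)/d$. Since $h'=h''=h+1/d$,
\[
 \|\kappa_d''\|_1=\int\big|\rho''(h)(h+1/d)^2+3\rho'(h)(h+1/d)+\rho(h)\big|\,dh
 \le C(1+|d|^{-1})^2 .
\]
The first sum in $\Phi$ thus contributes a density $\kappa_1$ with
$\|\kappa_1''\|_1\le CBn^2$.

The term $(z/n)^le^{-sz}$ contributes
$(z/n)^l\int h^l\rho(h)e^{-(1-h(1-s))z}dh$. We substitute $u=1-h(1-s)$ and
integrate by parts $l$ times. By Leibniz' rule, the derivative of order $p\le3n$
of $h^l\rho(h)$ has $L^1$-norm at most $(50n)^p$, and $3/4\le1-s\le1$. The second
sum in $\Phi$ therefore contributes $\int f(u)e^{-uz}du$, where $f$ is smooth,
supported in $[1/2,1]$, and
\[
 \|f^{(p)}\|_1\le(CB)^nn^p\qquad(0\le p\le n).
\]
The corresponding density is $\kappa_2(y)=e^yf(e^y)$, and differentiation in $y$
replaces $f$ by $(uf)'$. From $(uf)^{(p+1)}=uf^{(p+1)}+(p+1)f^{(p)}$ we see that
each such step multiplies the bounds by at most $2n$ and lowers the range of $p$
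by one. Hence $\|\kappa_2^{(n)}\|_1\le(CBn)^n$.

Apply \eqref{eq:jackson} to $\kappa_1$ with $p=2$ and to $\kappa_2$ with $p=n$.
If $C_B$ is large enough, each is within $1/4$ of a $C_Bn$-band-limited function.
As $\Phi_1$ has the symbol $1+\widehat\kappa_1+\widehat\kappa_2$,
Lemma~\ref{lem:basic}(c) completes the proof.
\end{proof}

\begin{lemma}\label{lem:square}
There is an absolute constant $C_1$ such that $D(C_1\Omega)\le CD(\Omega)^2$ for
$\Omega\ge1$.
\end{lemma}
\begin{proof}
Write $\Pi_{1,2}=\widehat f_0$. For a small absolute constant $\eta>0$, choose a
smooth $f_1$ supported in some interval $[-B,B]$, $B\ge1$, with
$\|f_0-f_1\|_1\le\eta$. Let $\lambda=B\Omega$ and
$\varphi=1-\Pi_{\lambda,2\lambda}$. Then $[\varphi]\le CD(\Omega)$ by
Lemma~\ref{lem:basic}(a). With $\cL$ denoting the Laplace transform,
\[
 F_\varphi=e^{-z}-\cL g-\cL g_1,\qquad g(s)=\lambda f_1(\lambda\log s)/s,\qquad
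 \|g_1\|_1\le\eta .
\]
Here $g$ is supported in $[1/e,e]$, $\|g\|_1\le\|f_0\|_1+\eta$ and
$\|g'\|_1\le C\Omega$. If $\eta$ is small enough, then
\[
 F_\varphi^2=e^{-2z}+\cL\big(g*g-2g(\cdot-1)\big)+\cL g_2,\qquad\|g_2\|_1\le1/4 .
\]
The function $g*g-2g(\cdot-1)$ is supported in $[2/e,2e]$ and has $W^{1,1}$-norm
at most $C\Omega$. So its density in logarithmic time also has $W^{1,1}$-norm at
most $C\Omega$. By \eqref{eq:jackson} with $p=1$, Lemma~\ref{lem:basic}(c) applies
to $F_\varphi(z/2)^2$ with bandwidth $C_1\Omega$. It gives
$D(C_1\Omega)\le2[\varphi]^2$.
\end{proof}

\subsection{A single time point}

\begin{proof}[Proof of Theorem~\ref{thm:converse}(i)]
By Lemma~\ref{lem:square} it suffices to treat $k=1$. After selecting one $t\in T$
and rescaling $z$, we are given $r=P/Q$ with $\epsilon=[e^{-z}-r]$, and we may
assume $\epsilon\le2$. We will cancel the poles of $r$ with an exponential sum.

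Let $a=1/(4n)$. For each zero $\sigma$ of $Q$, counted with multiplicity, put
\[
 Q_\sigma(z)=\begin{cases}(z-\sigma)/n,&|\sigma|\le n,\\
 (z-\sigma)/\sigma,&|\sigma|>n,\end{cases}\qquad
 G_\sigma(z)=\frac{e^{-az}-e^{-a\sigma}}{\max(1,|e^{-a\sigma}|)} .
\]
Normalize $P$ and $Q$ so that $Q=\prod Q_\sigma$, and let $G=\prod G_\sigma$. Then
$|Q|\le2^n$ on the disc $|z|\le n$. We have $|r|\le3$ on the ray through a nonzero
eigenvalue of $A$, so $|P|\le3\cdot2^n$ on a radius of this disc. The
Bernstein--Walsh inequality gives $|P|\le C^n$ on the whole disc. By Cauchy's
estimates, the coefficients of $P$ in powers of $z/n$ have absolute sum at most
$C^n$.

Both $G_\sigma$ and
\[
 K_\sigma(z):=\frac{nG_\sigma(z)}{z-\sigma}
 =\frac{-n}{\max(1,|e^{-a\sigma}|)}\int_0^ae^{-(a-s)\sigma}e^{-sz}ds
\]
are Laplace transforms of measures on $[0,a]$ of total variation at most $2$. The
quotient $G_\sigma/Q_\sigma$ equals either $K_\sigma$ or
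$(z/n)K_\sigma-G_\sigma$. Multiplying out, we see that
$Gr=P\prod(G_\sigma/Q_\sigma)$ has the form of the second sum in
Lemma~\ref{lem:average}, with total variation at most $C^n$.

Write $G(z)=\sum_{j=0}^ng_je^{-jaz}$. As a polynomial in $e^{-az}$ it has Mahler
measure one, so $\sum|g_j|^2\ge1$. A coefficient $g_{j_0}$ of largest modulus thus
satisfies $|g_{j_0}|\ge(n+1)^{-1/2}$. Set $s_0=1+j_0a\in[1,5/4]$ and define $\Phi$
by
\[
 \Phi(s_0z)=g_{j_0}^{-1}\,G(z)\,\big(e^{-z}-r(z)\big).
\]
Then $[\Phi]\le(n+1)\epsilon$. Moreover, $\Phi$ satisfies the assumptions of
Lemma~\ref{lem:average} with an absolute constant $B$, because
$d_j=(j-j_0)a/s_0$ and $|d_j|^{-1}\le5n/|j-j_0|$ for $j\ne j_0$. Hence
$D(Cn)\le2(n+1)\epsilon$.
\end{proof}

\subsection{Long time intervals}

\begin{proof}[Proof of Theorem~\ref{thm:converse}(ii)]
Rescale so that $t_{\min}=1$. Let $\Omega=\pi n/\Lambda\in[\pi,\pi n]$, and let
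$\alpha_i$, $X_i$ attain the error $\epsilon$ in the definition of $S_{n,T}(A)$.

\emph{An annihilating filter.} Put $t_j=e^{j\Lambda/n}$ for $0\le j\le n$. Choose
a nonzero vector $(g_j)$ with $\sum_jg_j\alpha_i(t_j)=0$ for $i=1,\dots,n$. The
function $\sum_jg_je^{-t_jz}$ has the symbol
\[
 p(\omega)=\sum_{j=0}^ng_je^{ij\Lambda\omega/n},\qquad\text{and}\qquad
 [p]\le\epsilon\sum_j|g_j| .
\]
Normalize $\max|p|=1$. Then $\sum|g_j|^2\le1$, so $[p]\le\sqrt{n+1}\,\epsilon$,
and $|p'|\le\Lambda$ by Bernstein's inequality. As $p$ has period $2\Omega$, we
have $|p(\omega_0)|=1$ for some $|\omega_0|\le\Omega$. Replacing $p$ by $p^*$ if
necessary, we may assume $0\le\omega_0\le\Omega$.

\emph{Very high frequencies.} Let $g_{j_0}$ have largest modulus, and let
$\Phi(z)=g_{j_0}^{-1}\sum_jg_je^{-t_jz/t_{j_0}}$. Then $[\Phi]\le(n+1)\epsilon$.
Here $d_j=e^{(j-j_0)\Lambda/n}-1$ satisfies $|d_j|^{-1}\le1+n/|j-j_0|$, since
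$\Lambda\ge1$. Lemmas~\ref{lem:average} and~\ref{lem:square} therefore give, after
enlarging $C_0$ if necessary,
\begin{equation}\label{eq:veryhigh}
 D(\Omega')\le C(n\epsilon)^k,\qquad\Omega'=C_0n\ge k\Omega .
\end{equation}

\emph{One weak frequency.} Let $\psi$ be the even tent function with integral one
and half-width $1/(6\Lambda)$, and write $\psi_\xi=\psi(\cdot-\xi)$. All
frequencies below are $O(n)$, so the logarithm in \eqref{eq:gamma} is at most
$CL$ with $L=\log(2n)$. We have $|p|\ge5/6$ on the support of $\psi_{\omega_0}$.
Hence \eqref{eq:carlson} gives
\[
 \|\gamma\psi_\xi\|_W\le CL^{1/2}\Lambda\,w(\xi),\qquad
 \|\gamma\psi_{\omega_0}/p\|_W\le CL^{1/2}\Lambda\,w(\omega_0).
\]
By \eqref{eq:rules},
\begin{equation}\label{eq:weak}
 [\gamma\psi_\xi]\le CL^{1/2}\Lambda\,w(\xi),\qquad
 [\gamma\psi_{\omega_0}]\le CL^{1/2}\Lambda\,n^{1/2}\epsilon\,w(\omega_0).
\end{equation}

\emph{Propagation.} Let $\vartheta$ be the convolution of $k+1$ copies of $\psi$.
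It has integral one and is supported in $[-1/2,1/2]$. Its translate
$\vartheta_\xi$ is the convolution of $\psi_{\xi-k\omega_0}$ with $k$ copies of
$\psi_{\omega_0}$. For $\xi\ge k\Omega-3/2$ we have
$k\omega_0+|\xi-k\omega_0|\le\xi+3$, and therefore
\[
 w(\omega_0)^k\,w(\xi-k\omega_0)\le C\,\Omega^{k/2}\,w(\xi).
\]
We combine this with \eqref{eq:product} and \eqref{eq:weak}, using $\Lambda\le n$
and $\Lambda\Omega^{1/2}\le\sqrt\pi\,n$. The result is
\begin{equation}\label{eq:propagate}
 [\gamma\vartheta_\xi]\le CL^{1/2}n\,\big(L^{1/2}n^{3/2}\epsilon\big)^k\,w(\xi),
 \qquad k\Omega-\tfrac32\le\xi\le2\Omega'+\tfrac12 .
\end{equation}

\emph{Summation.} Let $\varphi=1-\Pi_{k\Omega-1,\,k\Omega-1/2}$. Let $\varphi_+$
equal $\varphi\,\Pi_{\Omega',2\Omega'}$ on $(0,\infty)$ and zero elsewhere. Then
\[
 \varphi=\varphi_++\varphi_+^*+(1-\Pi_{\Omega',2\Omega'}),\qquad
 \varphi_+=\int\varphi_+\vartheta_\xi\,d\xi,
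\]
where the integral extends over the range in \eqref{eq:propagate} and converges
in $\|\cdot\|_W$. With $\zeta_\xi=\Pi_{1/2,1}(\cdot-\xi)$ we factor
$\varphi_+\vartheta_\xi=(\varphi_+\zeta_\xi/\gamma)\cdot\gamma\vartheta_\xi$. The
function $\varphi_+$ is $2$-Lipschitz and vanishes for $\omega\le2$. So
\eqref{eq:carlson} and \eqref{eq:gamma} give
$\|\varphi_+\zeta_\xi/\gamma\|_W\le CL^{1/2}/w(\xi)$. The exponential weights
cancel, and integration over an interval of length $O(n)$ yields
\[
 [\varphi_+^*]=[\varphi_+]\le CLn^2\big(L^{1/2}n^{3/2}\epsilon\big)^k
 \le C(n^4\epsilon)^k .
\]
Also $[1-\Pi_{\Omega',2\Omega'}]\le C(n\epsilon)^k$ by Lemma~\ref{lem:basic}(a)
and \eqref{eq:veryhigh}. Lemma~\ref{lem:basic}(b) now gives
$D(k\Omega)\le[\varphi]\le C(n^4\epsilon)^k$.
\end{proof}

\section{Near-optimality of real poles}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every $T$,
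every $n\ge1$ and $k\in\{1,2\}$ there is a family $R$, depending only on $T$, $n$
and $k$, with real residues and at most
\[
 k\Big(1+\frac C{\sqrt{1+\log\tau}}\Big)n
\]
shared simple negative poles, such that
\begin{equation}\label{eq:main}
 \cE_T(R;A)\le C\big(n^5E_{n,T}(A)\big)^k
\end{equation}
for every dimension, every conjugation-invariant norm and every admissible $A$.
If $\tau\ge e$, then $E_{n,T}(A)$ may be replaced by $S_{n,T}(A)$.
\end{theorem}
\begin{proof}
If $\Lambda<1$, take $R=R^\Omega$ with $\Omega=C_0n$, and combine
Theorem~\ref{thm:direct} with Theorem~\ref{thm:converse}(i). If
$1\le\Lambda\le n$, take $\Omega=k\pi n/\Lambda$ and use
Theorem~\ref{thm:converse}(ii) instead, noting that $1+\Lambda\le2n$. If
$\Lambda>n$, apply Theorem~\ref{thm:converse}(ii) to a subinterval of $T$ with
endpoint ratio $e^n$. Together with \eqref{eq:floor}, this gives
\begin{equation}\label{eq:toofew}
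 n^4S_{n,T}(A)\ge C^{-1},
\end{equation}
so that $R=0$ satisfies \eqref{eq:main}.
\end{proof}

The case $k=2$ removes the polynomial factor once the error is small. If
$E_{n,T}(A)\le n^{-10}/C$, then $R$ is at least as accurate as every family with
$n$ complex poles. This case also has a practical reading. If a complex solve is
counted as four real ones, then $n$ poles in conjugate pairs cost as much as $2n$
real poles. For long intervals and asymptotically equal cost, real poles thus
square the error, up to the factor $Cn^{10}$.

Two features of the theorem are necessary. First, the number of poles cannot be
reduced to $n$ for all $T$. For $A=1$ and $\tau=1$, the rates quoted in the
introduction force a factor of at least
$\log(9.289\ldots)/\log(1+\sqrt2)>2.5$. Second, the supremum over $h$ cannot be
dropped. A real skew-symmetric $2\times2$ matrix with eigenvalues $\pm ij\pi$,
$j\in\mathbb N$, has $e^{-A}=(-1)^jI$. A constant reproduces this exactly, but no
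single rational function does so for all $j$.

Contractivity, in contrast, is only a normalization. If $\|e^{-tA}\|\le M$ for
$t\ge0$, we may work in the norm $\sup_{t\ge0}\|e^{-tA}x\|$. In the original norm,
\eqref{eq:main} then holds with an additional factor $M^{k+1}$.

\section{Reversible Markov chains}\label{sec:markov}

Theorems~\ref{thm:direct} and~\ref{thm:converse} reduce questions about the number
of poles to estimates of $D$. We illustrate this with a class whose spectra are
real but whose behavior is very different from the symmetric case.

Let $-A\ne0$ generate a reversible Markov chain on $N\ge2$ states. Thus $A$ has
nonpositive off-diagonal entries and zero row sums, and
$\varpi_iA_{ij}=\varpi_jA_{ji}$ for a positive probability vector $\varpi$. We use
the maximum norm, in which $A$ is admissible. The error \eqref{eq:error} is then
the largest $\ell^1$ (total variation) error over all initial distributions.
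Define the increasing convex function
\[
 \cI(x)=x\arctan x-\tfrac12\log(1+x^2),\qquad x\ge0 .
\]

\begin{theorem}\label{thm:markov}
Let $\Omega\ge1$ and $N\ge2$.
\begin{enumerate}
\item[(a)] Every reversible chain on $N$ states satisfies
$D(\Omega)\le Ce^{-K\cI(\Omega/K)}$, both for $K=N$ and for
$K=\frac12\log(1/\varpi_{\min})$.
\item[(b)] Some reversible chain on $N$ states satisfies
$D(\Omega)\ge C^{-1}\Omega^{-4}e^{-N\cI(\Omega/N)}$.
\end{enumerate}
\end{theorem}

Part (a) rests on two known theorems. The first, due to Micchelli and Willoughby
\cite{MW}, was applied to hitting times by Fill \cite{fill}. A related $\sqrt N$
phenomenon for hitting probabilities appears in \cite{NPZ}.

\begin{proof}
(a) We claim that
\begin{equation}\label{eq:sector}
 \|e^{-zA}\|\le(\cos\theta)^{-K}\qquad\text{for }|\arg z|\le\theta<\pi/2 .
\end{equation}
For large $c$, the matrix $B=cI-A$ is nonnegative, and a positive diagonal
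similarity makes it symmetric. Let $\beta_1\le\dots\le\beta_N$ be its eigenvalues.
The theorem of \cite{MW} states that the products
$B_j=(B-\beta_1I)\cdots(B-\beta_jI)$ are entrywise nonnegative. By the formulas of
Newton and Hermite--Genocchi,
\[
 e^{zB}=\sum_{j=0}^{N-1}z^jB_j\int_{\Sigma_j}
 e^{z(s_1\beta_1+\dots+s_{j+1}\beta_{j+1})}\,ds,
\]
where $\Sigma_j$ is the standard simplex and $B_0=I$. Hence
$|e^{-zA}|\le(\cos\theta)^{-(N-1)}e^{-(\Re z)A}$ entrywise. This proves
\eqref{eq:sector} for $K=N$.

By the theorem of Liskevich and Perelmuter \cite{LP}, $e^{-zA}$ is a contraction
on $L^p(\varpi)$ for $1<p<\infty$ and $|\arg z|\le\arccos|1-2/p|$. Choosing
$1/p=(1-\cos\theta)/2$, we get
$\|e^{-zA}\|\le\varpi_{\min}^{-1/p}=e^{K(1-\cos\theta)}$ for the second value of
$K$. This again implies \eqref{eq:sector}.

Thus $U$ is analytic and bounded by $M=(\cos\theta)^{-K}$ in the strip
$|\Im x|\le\theta$. The classical estimate $D(\Omega)\le CMe^{-\theta\Omega}$
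\cite{achieser} carries over to matrix functions as follows. It is trivial for
$\theta\Omega<3$. Otherwise, note that $U$ is the convolution of
$\frac12(U(\cdot+i\theta)+U(\cdot-i\theta))$ with the kernel whose symbol is
$1/\cosh\theta\omega$. For $\varphi=1-\Pi_{\Omega-2/\theta,\,\Omega-1/\theta}$,
Lemma~\ref{lem:basic}(b) and \eqref{eq:carlson} give
\[
 D(\Omega)\le[\varphi]\le M\,\|\varphi(\omega)/\cosh\theta\omega\|_W
 \le CMe^{-\theta\Omega}.
\]
The choice $\theta=\arctan(\Omega/K)$ proves (a).

(b) Consider first the chain $1\to2\to\dots\to N$ with unit rates. The entry
$U_{1N}$ is the distribution function of $\log G$, where $G$ has the gamma
distribution with shape $N-1$. The Fourier transform of $U_{1N}'$ is
$m(\omega)=\Gamma(N-1-i\omega)/\Gamma(N-1)$. For $\omega\ge0$,
\[
 |m(\omega)|^{-2}=\prod_{j\ge N-1}\Big(1+\frac{\omega^2}{j^2}\Big)
 \le(1+\omega^2)^2e^{2N\cI(\omega/N)},
\]
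because $\int_N^\infty\log(1+\omega^2/x^2)\,dx=2N\cI(\omega/N)$.

Let $\psi$ be the tent function on $[\Omega,\Omega+2]$ with integral one, and let
$\mu$ have the symbol
$\varphi(\omega)=i\omega\psi(\omega)/(N^{i\omega}m(\omega))$. Integration by parts
and Fourier inversion give
\[
 \int U_{1N}(\log N+y)\,d\mu(y)=\frac1{2\pi}\int\psi(\omega)\,d\omega=\frac1{2\pi}.
\]
The logarithmic derivative of $N^{i\omega}m(\omega)$ is at most
$C\log(2+|\omega|)$, uniformly in $N$, and $\cI'\le\pi/2$. So \eqref{eq:carlson}
gives $\|\varphi\|_W\le C\Omega^4e^{N\cI(\Omega/N)}$.

Now add transitions $j+1\to j$ at a small positive rate. The chain becomes an
irreducible birth--death chain and is therefore reversible. By dominated
convergence, it satisfies $[\varphi]\ge1/7$ if the rate is small enough.
Lemma~\ref{lem:basic}(a) finishes the proof.
\end{proof}

\begin{corollary}\label{cor:markov}
Let $n_\C$ be the least degree of a family \eqref{eq:family} that has error at
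most $e^{-\ell}$ on $T$ for all reversible chains on $N$ states. Define $n_\R$ in
the same way with negative poles. If $\ell\ge C\log(N+\Lambda)$ for a sufficiently
large absolute constant $C$, then, up to absolute constants,
\[
 n_\R\asymp n_\C\asymp(1+\Lambda)\big(\sqrt{N\ell}+\ell\big).
\]
If $\Lambda\to\infty$ and $\ell/\log(N+\Lambda)\to\infty$, then
\[
 n_\R\sim n_\C\sim\frac\Lambda\pi\,N\,\cI^{-1}(\ell/N).
\]
The last expression is asymptotic to $\frac\Lambda\pi\sqrt{2N\ell}$ when
$\ell=o(N)$.
\end{corollary}
\begin{proof}
Let $\Omega_*=N\cI^{-1}(\ell/N)$. Since $\cI(x)\asymp\min(x^2,x)$, we have
$\Omega_*\asymp\sqrt{N\ell}+\ell$. By convexity, $N\cI(\lambda\Omega_*/N)$ is at
least $\lambda\ell$ for $\lambda\ge1$ and at most $\lambda\ell$ for
$0\le\lambda\le1$.

For the upper bounds, use Theorems~\ref{thm:direct} and~\ref{thm:markov}(a) with
$\Omega=\lambda\Omega_*$ and $\lambda=1+\ell^{-1}\log(C(1+\Lambda))$.

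For the lower bounds, let $n=n_\C\le n_\R$. The upper bound shows that
$\log(2n)\le C\log(N+\Lambda+\ell)$. The case $\Lambda>n$ is excluded by
\eqref{eq:toofew}. Put $\Omega=C_0n$ if $\Lambda<1$, and $\Omega=\pi n/\Lambda$
otherwise. Theorems~\ref{thm:converse} and~\ref{thm:markov}(b) give
$N\cI(\Omega/N)\ge\ell-C\log(2n)=:\lambda\ell$, and hence
$\Omega\ge\lambda\Omega_*$. Here $\lambda\ge1/2$ under the first assumption and
$\lambda\to1$ under the second. The final statement follows from
$\cI(x)\sim x^2/2$ as $x\to0$.
\end{proof}

These counts do not depend on the transition rates or on $\varpi$. Fewer poles
suffice when $\varpi_{\min}$ is not too small. For the combinatorial or
random-walk Laplacian of a connected simple graph on $N$ vertices we have
$\varpi_{\min}\ge N^{-2}$. Theorems~\ref{thm:direct} and~\ref{thm:markov}(a) then
show that
\[
 O\Big((1+\Lambda)\big(\sqrt{\ell'\log N}+\ell'\big)\Big)\ \text{real poles},
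 \qquad\ell'=\ell+\log(2+\Lambda),
\]
give the error $e^{-\ell}$. Converting a Euclidean error bound to total variation
would cost a term $\log N$ in place of $\sqrt{\ell'\log N}$.

\section{Conclusions}

For a real contractive matrix exponential and errors measured uniformly in the
step size, one function $D(\Omega)$ controls shared-pole approximation from above
and below. As a consequence, a fixed geometric progression of negative poles
competes with all complex poles, for every such matrix and in every
conjugation-invariant norm. Up to a polynomial factor in the error, it needs a
bounded multiple of their number, and asymptotically the same number on long time
intervals.

We have not optimized the constants in \eqref{eq:R}, which are large, and we do
not claim that the exponent $5$ in \eqref{eq:main} is sharp. Our analysis also
leaves aside the amplification of rounding errors by large residues, which is
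studied in \cite{GS2}. It would be interesting to know whether the Zolotarev poles
of that paper have the same universal property with smaller constants.

\end{document}
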